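# The Price of a Random Order in Sequential Allocation with Positional Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sequence of $n=km$ tasks is divided among $k$ agents, each of which runs $m$ tasks in the given order. A task costs its size times a non-increasing function $f$ of its position at its agent. Huang solved this problem offline for two task sizes. We treat arbitrary sizes that arrive online in random order, and compare with the optimum obtained when tasks may be freely reordered. If sizes lie in $[0,1]$ and $f$ drops by at most $1/m$ per position, a simple algorithm has expected excess cost $O(m\log k+\sqrt k)$. It only compares sizes, and knows neither $f$ nor the workload. For all $k,m\ge2$ this bound is optimal in the worst case, even among offline algorithms. For smooth i.i.d. instances with $k\to\infty$ and $m\ge\sqrt k$, we determine the leading constant of the optimal excess and show that it is the same online and offline. For arbitrary monotone $f$ of range at most $1$ and $m\ge k^3$, the worst-case excess is $\Theta(mk^{1/3})$.

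## 1 Introduction

Suppose that $n=km$ customers stand in one queue and are divided equally among $k$ identical servers, each of which must respect the queue order. A customer with service time $T_t$ in position $p_t$ of a server contributes $T_t$ to $m+1-p_t$ completion times. Up to a factor $m$, the sum of completion times is therefore

$$\mathrm{COST}=\sum_{t=1}^n f(p_t)\,T_t,\tag{1}$$

with $f(p)=(m+1-p)/m$.

Huang [9] called the minimization of (1), for any monotone $f$, *positional allocation*. His motivation was a device with several batteries whose efficiency changes as they discharge. He gave an exact $O(k^2n)$ algorithm for two task sizes, which looks ahead in the sequence and does not depend on $f$. He also pointed to two further goals: practical algorithms for more general instances, and online allocation of a stochastic workload.

We pursue both goals through one question: how much does the fixed order cost? If reordering were allowed, the Shortest-Processing-Time (SPT) rule would be optimal. We call $\mathrm{COST}-\mathrm{SPT}$ the *excess*. In a bad order, such as decreasing size, every allocation can have excess $\Omega(n)$. In random order, round robin still can. We show that for tasks in uniformly random order, the choice of agent can replace almost all of the sorting.

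- **An optimal online algorithm (Theorems 1 and 2).** Let sizes lie in $[0,1]$ and let $f$ drop by at most $1/m$ per position. A comparison-based rule taking $O(\log n)$ time per task has expected excess $O(m\log k+\sqrt k)$. For all $k,m\ge2$ there is an instance on which every allocation, even one chosen with hindsight, has expected excess at least of this order.
- **The exact constant (Theorem 3).** For smooth i.i.d. instances with $k\to\infty$ and $m\ge\sqrt k$, the optimal expected excess is $(2\kappa+o(1))\,m\ln k$, both offline and online. Here $\kappa$ is the value of an explicit one-dimensional variational problem.
- **The price of first-come-first-served (Corollary 1).** Under the same assumptions, keeping the queue order raises the optimal expected sum of completion times by a factor $1+\Theta(\log k/k)$. This holds even if servers may take unequal numbers of customers.
- **Arbitrary monotone costs (Theorem 4).** If $f$ has range at most $1$ but may jump, sizes lie in $[0,1]$, and $m\ge k^3$, then the worst-case expected excess is $\Theta(mk^{1/3})$, again both offline and online.

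The logarithm has a simple informal explanation. Suppose that $r(s)$ agents are partly filled after $sm$ tasks. Only about $r$ positions are on offer, so each task loses about $r^{-2}$ by rounding. Changing $r$ requires a systematic displacement of tasks, which loses about $r'(s)^2$ per task. The two losses balance at $r\approx\sqrt s$, where each is about $1/s$. Summing over $s\le k$ gives $m\ln k$.

### 1.1 Connections with Related Work

Bosman, Frascaria, Olver, Sitters and Stougie [3] studied offline fixed-order scheduling for weighted completion time. They gave a constant-factor approximation, and a quasi-polynomial approximation scheme for unit processing times. After reversing time, the latter case is our opening problem without the limit on customers per server. Machine-dependent orders are treated in [10]. These works measure an algorithm against the best order-respecting schedule. We determine how far that schedule is from SPT in random order, and match the gap online. Size-aware dispatching to first-come-first-served servers has also been studied in steady state [7, 11], where an agent has no finite list of positions to fill.

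If a task could take *any* free position of an agent, the online problem would be the sequential stochastic assignment problem of Derman, Lieberman and Ross [4], whose asymptotics go back to [1]. Here only the next position of each agent is available. Our lower bounds hold offline, so they come from this constraint alone.

Our algorithm combines two known ideas. It chooses a target slot through a coupling that makes all free slots equally likely, as does the Fair-Bias algorithm of Gupta, Guruganesh, Peng and Wajc [6] for online matching. It then applies first fit, which Berger, Rouhani and Schröder [2] proved optimal for fixed-order scheduling of unit jobs with deadlines. The new point is that the combined process has an explicit law, whose fluctuations spread the agents at the optimal rate. The rounding term in our constant is the classical one of high-resolution quantization [5].

## 2 Preliminaries

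Throughout, $k,m\ge2$ and $n=km$. We write $a^+=\max(a,0)$ and $a^-=(-a)^+$. The letter $C$ denotes a constant that may change from line to line. Proofs are in the appendices.

**Definition 1.** An *allocation* gives each of the tasks $1,\dots,n$ to an agent so that every agent receives $m$ tasks. The *load* of an agent is the number of tasks it has received so far. The *position* $p_t$ is the load of the agent of task $t$ just after receiving it.

Let $N_p(t)=|\{s\le t:p_s=p\}|$. This is the number of agents with load at least $p$, so

$$k\ge N_1(t)\ge\dots\ge N_m(t).\tag{2}$$

Conversely, any sequence of positions satisfying (2) for all $t$ is realized by giving task $t$ to agent $N_{p_t}(t-1)+1$.

**Positional Allocation in Random Order.** Arbitrary sizes $0\le T_{(1)}\le\dots\le T_{(n)}$ arrive in uniformly random order as $T_1,\dots,T_n$. Ties are broken by independent random tags, so the ranks $\rho_1,\dots,\rho_n$ form a uniform permutation. By conditioning, this model includes i.i.d. sizes from an unknown distribution. An online algorithm knows $k$ and $m$, and places each task before seeing the next. OPT is the minimum of (1) given the whole sequence.

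The function $f$ is always non-increasing. We call it *bounded* if $f(1)-f(m)\le1$, and *regular* if $f(p)-f(p+1)\le1/m$ for all $p$.

**The Shortest-Processing-Time Benchmark.** Sorting would put task $t$ in position $\ell_t=\lceil\rho_t/k\rceil$, at total cost $\mathrm{SPT}=\sum_tf(\ell_t)T_t$. The excess is a nonnegative combination of the excesses of two-size instances.

**Lemma 1.** *For $1\le j<n$ and $q=\lceil j/k\rceil$, let*

$$X_j=\sum_{t:\rho_t>j}\big(f(p_t)-f(q)\big)^++\sum_{t:\rho_t\le j}\big(f(q)-f(p_t)\big)^+.$$

*Then $\mathrm{COST}-\mathrm{SPT}=\sum_j(T_{(j+1)}-T_{(j)})X_j$. If $f$ is bounded, then $X_j\le n-j$.*

In particular $\mathrm{SPT}\le\mathrm{OPT}$, so a bound on the excess also bounds the regret against OPT.

## 3 The Algorithm

The algorithm estimates the quantile of the current task and finds the free slot with that quantile, where slots are ordered by position. It gives the task to the first agent that has not yet filled that position.

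> **Algorithm 1.** Set $N_1=\dots=N_m=0$. For $t=1,\dots,n$:
>
> 1. Let $R_t$ be the rank of task $t$ among the first $t$ tasks. Draw $\xi_t$ uniformly from $(0,1)$ and set $V_t=(R_t-\xi_t)/t$.
> 2. With $S_s=\sum_{p\le s}(k-N_p)$, let the *target* be the least $s$ such that $S_s\ge V_tS_m$.
> 3. Give the task to agent $N_s+1$. Its position $p_t$ is the least $p$ with $N_p=N_s$. Increase $N_{p_t}$ by one.

The target has $N_s<k$, and Step 3 preserves (2), so the output is an allocation. The next lemma shows that the quantile estimates are exactly uniform and that their errors are independent of the state.

**Lemma 2.** *The $V_t$ are i.i.d. uniform on $(0,1)$. Fix $j$ and let $Y_t=|\{s\le t:\rho_s\le j\}|/t$. Then $Y_t$ is independent of $(V_1,\dots,V_t)$, and*

$$\rho_t\le j\iff V_t\le Y_t,\qquad \mathbb E(Y_t-j/n)^2\le1/t.$$

*If the $\rho_t$ are the ranks of i.i.d. uniform variables $U_t$, then $\mathbb E(U_t-V_t)^2\le1/t$.*

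The state $N(t)=(N_1(t),\dots,N_m(t))$ has an explicit law.

**Lemma 3.** *Under $\mathbb E_\tau$, let $N$ be the decreasing rearrangement of $m$ independent $\mathrm{Bin}(k,\tau)$ variables. For every function $\Phi$, Algorithm 1 satisfies*

$$\sum_{t=0}^n\mathbb E\,\Phi(N(t))=(n+1)\int_0^1\mathbb E_\tau\Phi(N)\,d\tau.$$

A task misses its target only when entries of $N$ are tied. Ties between binomial variables are rare enough to give the following bound.

**Lemma 4.** *Uniformly in $j$, Algorithm 1 has $\mathbb EX_j=O(m\ln k+\sqrt k)$ for regular $f$, and $\mathbb EX_j=O(m\sqrt k)$ for bounded $f$.*

For an integer $B$, the sum $\sum_j(T_{(j+1)}-T_{(j)})\min(B,n-j)$ is at most the total size of the $\min(B,n)$ largest tasks. Also, Steps 1–3 need only an order-statistics tree, a prefix-sum tree and binary search. Lemmas 1 and 4 therefore give our first theorem, which needs no bound on the sizes.

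**Theorem 1.** *Algorithm 1 takes $O(\log n)$ time per task. For every regular $f$ and all sizes in random order, its expected excess is at most the total size of the $O(m\ln k+\sqrt k)$ largest tasks. For every bounded $f$, the same holds with $O(m\sqrt k)$ tasks. The implied constants are absolute.*

## 4 Optimality of Algorithm 1

In the lower bounds of this section, the allocation may depend on the entire input. We realize the ranks as those of i.i.d. uniform variables $U_1,\dots,U_n$, and put

$$x_t=\frac{p_t-1/2}{m},\qquad x_t^*=\frac{\ell_t-1/2}{m}.$$

Given $\rho_t$, the variable $U_t$ has mean $\rho_t/(n+1)$ and variance at most $1/n$. Hence

$$\mathbb E(U_t-x_t^*)^2=O(1/n+1/m^2).\tag{3}$$

A *loss* is a function $c(u,x)=\omega(u,x)(u-x)^2$ with $\omega$ continuous and positive on $[0,1]^2$. Its *weight* is $w(u)=\omega(u,u)$. A *potential* is a function $\psi\in C^2[0,1]$ with $\psi\ge0$ and $\psi(0)=\psi(1)=0$. Define

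$$\mathcal D(\psi)=\int_0^1\Big(\frac{(9w\psi^2)^{1/3}}4-\frac{(\psi'')^2}{4w}\Big)dx.$$

For small $A>0$, the potential $\psi_0(x)=Ax(1-x)^2$ has $\mathcal D(\psi_0)>0$.

Our main lower bound sums $\psi$ over the scaled loads of the agents. When this sum is small, rounding is expensive, and raising the sum is expensive too.

**Lemma 5.** *Fix a loss $c$ and a potential $\psi$, and let $K=\min(k,m^2)$. As $K\to\infty$, uniformly over allocations,*

$$\mathbb E\sum_{t\le mK/2}c(U_t,x_t)\ge(\mathcal D(\psi)-o(1))\,m\ln K.$$

*If $\psi'(1)=0$, this remains true when agents may receive any number of tasks and $x_t$ is truncated at $1$.*

When $k$ exceeds $m^2$, random violations of (2) by the sequence $(\ell_t)$ create a second obstruction.

**Lemma 6.** *If $k\ge m^2$, every allocation has $\mathbb E\sum_t|p_t-\ell_t|=\Omega(m^2\sqrt k)$.*

Together, the two lemmas match Theorem 1 over the whole range of parameters.

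**Theorem 2.** *Let $f(p)=(m+1-p)/m$, and let $k$ tasks of each size $1/m,2/m,\dots,1$ arrive in random order. For all $k,m\ge2$,*

$$\mathbb E[\mathrm{OPT}-\mathrm{SPT}]=\Omega(m\ln k+\sqrt k).$$

*Thus, over regular $f$ and sizes in $[0,1]$, the worst-case expected excess is $\Theta(m\ln k+\sqrt k)$, both offline and online.*

**The Leading Constant.** A *smooth instance* has $T_t=Q(U_t)$ and $f(p)=F((p-\frac12)/m)$, for fixed $Q,F\in C^1[0,1]$ with $Q\ge0$ and $Q'>0>F'$. The function

$$c(u,x)=\int_u^x\big(Q(y)-Q(u)\big)\big(-F'(y)\big)\,dy$$

is a loss of weight $w=-F'Q'/2$. Since $F(x)Q(u)-c(u,x)$ is a function of $u$ plus a function of $x$,

$$\mathrm{COST}-\mathrm{SPT}=\sum_tc(U_t,x_t)-\sum_tc(U_t,x_t^*).\tag{4}$$

A *profile* is a function $\varphi\in C[0,1]\cap C^2(0,1)$ with $\varphi''<0$ and $\varphi(0)=\varphi(1)=0$. Let

$$\mathcal P(\varphi)=\int_0^1w\Big(\frac{\varphi^2}4+\frac1{12(\varphi'')^2}\Big)dx,\qquad\kappa=\inf_\varphi\mathcal P(\varphi).$$

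The two terms are the displacement and rounding losses described in the introduction.

**Lemma 7.** *Some potential $\psi$ has $\mathcal D(\psi)=\kappa$, and none has a larger value. The infimum $\kappa$ is attained by a profile for which $-\varphi''$ is integrable and tends to infinity at $0$ and $1$.*

Reweighting the free slots in Step 2 steers Algorithm 1 toward this profile (Appendix B).

**Lemma 8.** *For every smooth instance and $\varepsilon>0$, there is a comparison-based online algorithm, depending on $w$ and $\varepsilon$, such that as $k\to\infty$ with $m\ge\sqrt k$,*

$$\mathbb E\sum_tc(U_t,x_t)\le(2\kappa+\varepsilon+o(1))\,m\ln k.$$

**Theorem 3.** *Fix a smooth instance and let $k\to\infty$ with $m\ge\sqrt k$. Then $\mathbb E[\mathrm{OPT}-\mathrm{SPT}]$ and the least expected excess of an online algorithm that knows $Q$ and $F$ both equal*

$$(2\kappa+o(1))\,m\ln k.$$

For example, take uniform sizes and $F(x)=1-x$. Testing multiples of $\sin\pi x$ in $\mathcal D$ and of $x(1-x)$ in $\mathcal P$ gives $0.0249<2\kappa<0.0264$. The unweighted Algorithm 1 already has constant at most $1/(6\sqrt3\,\pi)<0.0307$.

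The last sentence of Lemma 5 lets us drop the requirement of equal loads in the opening problem. For this variant we determine the order but not the constant.

**Corollary 1.** *Let $n=km$ customers have i.i.d. service times as in a smooth instance, and let $k\to\infty$ with $m\ge\sqrt k$. Each server may take any number of customers but must keep the queue order. The expected minimum sum of completion times is $1+\Theta(\ln k/k)$ times the expected minimum with reordering. Algorithm 1 attains this order online.*

**Arbitrary Positional Functions.** Without regularity, the logarithm becomes a power.

**Theorem 4.** *Let $m\ge k^3$. For every bounded $f$, an online algorithm that knows $f$ has expected excess $O(mk^{1/3})$ for all sizes in $[0,1]$ in random order. For some such $f$ and sizes, $\mathbb E[\mathrm{OPT}-\mathrm{SPT}]=\Omega(mk^{1/3})$.*

## References

1. S. C. Albright, C. Derman. Asymptotic optimal policies for the stochastic sequential assignment problem. *Management Science* 19 (1972), 46–51.
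2. A. Berger, A. Rouhani, M. Schröder. Fixed order scheduling with deadlines. arXiv:2412.10760.
3. T. Bosman, D. Frascaria, N. Olver, R. Sitters, L. Stougie. Fixed-order scheduling on parallel machines. *IPCO 2019*, LNCS 11480, 88–100.
4. C. Derman, G. J. Lieberman, S. M. Ross. A sequential stochastic assignment problem. *Management Science* 18 (1972), 349–355.
5. R. M. Gray, D. L. Neuhoff. Quantization. *IEEE Trans. Inform. Theory* 44 (1998), 2325–2383.
6. A. Gupta, G. Guruganesh, B. Peng, D. Wajc. Stochastic online metric matching. *ICALP 2019*. arXiv:1904.09284.
7. M. Harchol-Balter, M. Crovella, C. Murta. On choosing a task assignment policy for a distributed server system. *J. Parallel Distrib. Comput.* 59 (1999), 204–228.
8. W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58 (1963), 13–30.
9. B. Huang. Sequential resource allocation with positional costs. arXiv:1404.5428.
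10. V. R. Vijayalakshmi, M. Schröder, T. Tamir. Minimizing total completion time with machine-dependent priority lists. *European J. Oper. Res.* 315 (2024), 844–854.
11. R. Xie, I. Grosof, Z. Scully. Heavy-traffic optimal size- and state-aware dispatching. *Proc. ACM Meas. Anal. Comput. Syst.* 8 (2024).

## Appendix A: Proofs

### A.1 Proof of Lemma 1

Let $g=f-f(q)$. We have $g(\ell_t)\le0$ if $\rho_t>j$, and $g(\ell_t)\ge0$ otherwise. The sequences $(p_t)$ and $(\ell_t)$ are rearrangements of each other, so

$$-\sum_{\rho_t>j}g(\ell_t)=\sum_tg(\ell_t)^-=\sum_tg(p_t)^-.$$

Adding $\sum_{\rho_t>j}g(p_t)$ gives $\sum_{\rho_t>j}(f(p_t)-f(\ell_t))=X_j$. This is at most $n-j$ for bounded $f$. Now substitute $T_t=T_{(1)}+\sum_{j<\rho_t}(T_{(j+1)}-T_{(j)})$ into the excess. ∎

### A.2 Proof of Lemma 2

The map from permutations to $(R_1,\dots,R_n)\in[1]\times\dots\times[n]$ is a bijection. So the $R_t$, and hence the $V_t$, are independent and uniform. The set $\{\rho_1,\dots,\rho_t\}$ determines $Y_t$ and is independent of the relative order of the first $t$ tasks. Also, $\rho_t\le j$ holds exactly when $R_t\le tY_t$, that is, when $V_t\le Y_t$. The variable $tY_t$ is hypergeometric, with mean $tj/n$ and variance at most $t/4$.

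Given $U_t$, the variable $R_t-1$ is $\mathrm{Bin}(t-1,U_t)$. Hence $\mathbb E(tV_t-tU_t)^2\le(t-1)/4+1\le t$. ∎

### A.3 Proof of Lemma 3

Given the past, the target is $s$ with probability proportional to $k-N_s$. Step 3 has the same effect as increasing $N_s$ and then sorting. By induction, $N(t)$ has the law of the sorted column counts of a uniform $t$-subset of a grid with $m$ columns of $k$ cells.

Now select each cell independently with probability $\tau$. The column counts are independent binomials, and the selected set is uniform given its size. The claim follows from $\int_0^1\Pr[\mathrm{Bin}(n,\tau)=t]\,d\tau=1/(n+1)$. ∎

### A.4 Proof of Lemma 4

For a state $N$, define

$$D_s=|\{p>s:N_p=N_s\}|,\qquad\delta=\max_s\Big(\frac sm-\frac{S_s}{S_m}\Big),$$

with $\delta=0$ if $S_m=0$. If $N$ is the state before task $t$, then $p_t\le s$ exactly when $V_t\le G_s:=S_{s+D_s}/S_m$. Since $k-N_p$ is non-decreasing in $p$,

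$$s/m-\delta\le G_s\le(s+D_s)/m.$$

Put $d_s=f(s)-f(s+1)$ and $e_t=|Y_t-j/n|$. By Lemma 2, the expected contribution of task $t$ to $X_j$, given $N$ and $Y_t$, is

$$\sum_{s<q}d_s(G_s-Y_t)^++\sum_{q\le s<m}d_s(Y_t-G_s)^+.$$

This is at most $1$. Since $(q-1)/m<j/n\le q/m$, it is also at most

$$\sum_{s<q}d_s\Big(e_t+\frac{D_s}m-\frac{q-1-s}m\Big)^++\sum_{q\le s<m}d_s\Big(e_t+\delta-\frac{s-q}m\Big)^+.\tag{5}$$

We bound $D_s$ and $\delta$ under $\mathbb E_\tau$. Write $\sigma^2=k\tau(1-\tau)$.

*Ties.* The binomial characteristic function has modulus at most $e^{-2\sigma^2\theta^2/\pi^2}$ for $|\theta|\le\pi$. By Fourier inversion, the largest binomial probability $\pi_*$ is at most $1/\sigma$. Generate the counts by applying a non-increasing function to $m$ independent uniform variables, with order statistics $W_{(1)}<\dots<W_{(m)}$. Then $D_s$ is at most the number of these in $(W_{(s)},W_{(s)}+\pi_*]$. Uniform spacings are exchangeable, so each $D_s$ is stochastically dominated by $D\sim\mathrm{Bin}(m,\pi_*)$.

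*Drift.* Let $\mu=k(1-\tau)\ge\sigma^2$. The number $\delta$ is at most half the $\ell_1$ distance from the vector $((k-N_p)/S_m)_p$ to the uniform vector. Normalizing a nonnegative vector at most doubles its $\ell_1$ distance to a probability vector. So $\delta\le\frac1m\sum_p|(k-N_p)/\mu-1|$, and

$$\mathbb E_\tau\delta^2\le\sigma^2/\mu^2\le1/\sigma^2.$$

*Bounded $f$.* Expression (5) is at most $e_t+\delta+\sum_sd_sD_s/m$. We have $\sum_t\mathbb Ee_t\le2\sqrt n$ and $\int_0^1d\tau/\sigma=\pi/\sqrt k$. Lemma 3 gives $\mathbb EX_j=O(m\sqrt k)$.

*Regular $f$.* For $a\ge0$,

$$\frac1m\sum_{i\ge0}\Big(a-\frac i{2m}\Big)^+\le H(a):=a^2+\frac am.$$

In each term of (5), split the subtracted quantity equally between the two positive summands. The contribution of task $t$ is then at most $2H(e_t)+\min\{1,\Phi(N)\}$, where

$$\Phi(N)=H(\delta)+\frac1m\sum_{s<q}\Big(\frac{D_s}m-\frac{q-1-s}{2m}\Big)^+.$$

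The estimates above give

$$\mathbb E_\tau\Phi\le\mathbb E_\tau H(\delta)+\mathbb EH(D/m)\le\frac2{\sigma^2}+\frac3{m\sigma}.$$

Apply Lemma 3 to $\min\{1,\Phi\}$, using the bound $1$ when $\tau$ is within $1/k$ of $0$ or $1$. This gives

$$\mathbb EX_j\le O\Big(\ln n+\frac{\sqrt n}m\Big)+(n+1)\Big(\frac{2+4\ln k}k+\frac{3\pi}{m\sqrt k}\Big)=O(m\ln k+\sqrt k).\qquad∎$$

### A.5 Proof of Lemma 5

Fix $\varepsilon\in(0,1)$. Here constants $C$ depend only on $c$ and $\psi$. Put

$$a=\frac{\psi''}{2w},\qquad h_0=\frac12\Big(\frac{3\psi}w\Big)^{1/3},\qquad h=(h_0-\varepsilon)^+.$$

Then $\mathcal D(\psi)=\int w(h_0^2-a^2)$ and $\frac43wh_0^3=\psi/2$. For $\beta>0$ define

$$J(u,y)=w(u)\Big(h(u)^2-\big(\tfrac{y-u}\beta-a(u)\big)^2\Big)^+.$$

**Claim.** *There is $\beta_0\in(0,1)$ such that, for all $\beta\le\beta_0$ and $u,x,y\in[0,1]$:*

1. $c(u,x)-\beta(\psi'(x)-\psi'(u))\ge\beta^2\big(w(u)(h(u)^2-a(u)^2)-J(u,x)-\varepsilon\big)$.
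2. $\int_0^1J(u,y)\,du\le\beta\psi(y)/2$.
3. *$0\le J\le C$, and moving either argument by at most $\varepsilon\beta$ changes $J$ by at most $C\varepsilon$.*

For part 1, set $d=(x-u)/\beta$ and divide by $\beta^2$. The left side is at least $d^2\min\omega-|d|\max|\psi''|$, which suffices when $|d|\ge C$. For $|d|\le C$, the left side converges uniformly, as $\beta\to0$, to $wd^2-\psi''d=w(d-a)^2-wa^2$. Finally, $w(d-a)^2\ge wh^2-J$.

For part 2, note that $J(u,y)=0$ unless $|u-y|\le C\beta$. If $h_0(y)\le\varepsilon/2$, then $h$ vanishes on that range for small $\beta$. Otherwise the integral divided by $\beta$ is at most $\frac43w(y)h(y)^3+o(1)$, uniformly in $y$. This suffices because $h(y)\le h_0(y)-\varepsilon/2$.

Part 3 follows from the uniform continuity of $w$, $h$ and $a$. This proves the claim.

*One window.* Consider a fixed window of $W=\lfloor\varepsilon^2m\rfloor$ consecutive tasks. Divide loads by $m$, and truncate them at $1$ if capacities are unlimited. Let $y_1,\dots,y_k$ be these scaled loads at the start of the window, and let $\Lambda=\sum_r\psi(y_r)$.

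Let $S$ consist of the $y_r$ and all points $y_r+i\varepsilon\beta$, for integers $i\ge1$, that agent $r$ reaches or passes during the window. The agents advance by at most $\varepsilon^2$ in total, so there are at most $\varepsilon/\beta$ added points. Every $x_t$ in the window is within $\varepsilon\beta$ of $S$. Hence $G(u)=\max_{y\in S}J(u,y)$ satisfies

$$J(U_t,x_t)\le G(U_t)+C\varepsilon,\qquad\int_0^1G\le\beta\Lambda/2+C\varepsilon.$$

The function $G$ depends on the input, so we need a uniform estimate. Cut $[0,1]$ into $L=\lceil1/(\varepsilon\beta)\rceil$ equal cells. Let $\Delta$ be the $\ell_1$ distance between the uniform vector and the cell frequencies of the $U_t$ in the window. By part 3, whatever $S$ is,

$$\frac1W\sum_tG(U_t)\le\int_0^1G+C\varepsilon+C\Delta.$$

Moreover $\mathbb E\Delta\le\sqrt{L/W}$, and $\mathbb E\psi'(U_t)=0$. So if $L\le\varepsilon^2W$, part 1 gives

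$$\mathbb E\sum_{t\in\text{window}}\big(c(U_t,x_t)-\beta\psi'(x_t)\big)\ge W\beta^2(\mathcal D(\psi)-C\varepsilon)-\frac{W\beta^3}2\,\mathbb E\Lambda.\tag{6}$$

*Summing the windows.* Take the first $I=\lfloor\varepsilon^{10}mK/(4W)\rfloor$ windows, numbered from $0$. They lie within $t\le mK/2$. In window $i$ use

$$\beta_i=(\beta_0^{-2}+iW/m)^{-1/2}.$$

Since $K\le m^2$, we have $1/\beta_i\le1/\beta_0+\varepsilon^5m/2$. So the condition $L\le\varepsilon^2W$ holds for large $K$.

Let $\Lambda_i\ge0$ be the value of $\Lambda$ at the start of window $i$, so that $\Lambda_0=0$. Task $t$ changes $m\Lambda$ by $\psi'(x_t)+O(1/m)$. When $\psi'(1)=0$, this is also true of tasks with $p_t>m$. By convexity, $\beta_{i-1}-\beta_i\ge W\beta_i^3/(2m)$. Summation by parts now gives

$$\sum_i\beta_i\sum_{t\in\text{window }i}\psi'(x_t)\ge\sum_i\frac{W\beta_i^3}2\Lambda_i-O(\sqrt K).$$

Add the expectation of this inequality to the sum of (6) over the windows. The terms in $\Lambda_i$ cancel. Since $\sum_iW\beta_i^2=(1+o(1))m\ln K$ and $\sqrt K\le m$, the expected loss is at least $(\mathcal D(\psi)-C\varepsilon-o(1))\,m\ln K$. Let $\varepsilon\to0$. ∎

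### A.6 Proof of Lemma 6

Let $X=\sum_t|p_t-\ell_t|$. For $1\le q<m$, let $a_q=q(m-q)$ and $g_q(t)=N_q(t)-N_{q+1}(t)\ge0$. Summation by parts gives $\sum_qa_qg_q(t)=\sum_{s\le t}(m+1-2p_s)$. Since $\mathbb E\ell_s=(m+1)/2$,

$$\sum_qa_q\,\mathbb Eg_q(t)\le2\,\mathbb EX.\tag{7}$$

Take $m^2$ disjoint windows of $W=\lfloor k/m\rfloor\ge m$ tasks. In a window starting after task $t$, let $Z_q$ be the number of tasks with $\ell_s=q$ minus the number with $\ell_s=q+1$. Put $M_q=|g_q(t+W)-g_q(t)-Z_q|$. Because $g_q\ge0$,

$$g_q(t)+M_q\ge Z_q^-.\tag{8}$$

Also, $\sum_qM_q$ is at most four times the number of tasks in the window with $p_s\ne\ell_s$.

The variable $Z_q$ is a symmetric sum of draws without replacement, and

$$\mathbb EZ_q^2=\frac{2W}m\cdot\frac{n-W}{n-1}\ge\frac Wm.$$

A continuous convex function of such a sum has expectation at most its expectation under sampling with replacement [8, Theorem 4]. So $\mathbb EZ_q^4\le2W/m+12(W/m)^2\le14(W/m)^2$. Hölder's inequality gives

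$$2\,\mathbb EZ_q^-=\mathbb E|Z_q|\ge\frac{(\mathbb EZ_q^2)^{3/2}}{(\mathbb EZ_q^4)^{1/2}}=\Omega(\sqrt k/m).$$

Multiply (8) by $a_q\le m^2/4$, sum over $q$ and over the windows, and use (7). Since $\sum_qa_q\ge m^3/8$, we obtain $3m^2\,\mathbb EX\ge m^2\cdot\Omega(m^2\sqrt k)$. ∎

### A.7 Proof of Theorem 2

Here $T_t=\ell_t/m$. Since $\sum p_t^2=\sum\ell_t^2$, the excess equals

$$\frac1{2m^2}\sum_t(p_t-\ell_t)^2=\frac12\sum_t(x_t-x_t^*)^2.\tag{9}$$

For $t\le\lceil m/4\rceil$ we have $p_t\le t$, so $\mathbb E(\ell_t-p_t)\ge(m-1)/4$. Thus (9) always has expectation $\Omega(m)$.

Next, $(x_t-x_t^*)^2\ge\frac12(x_t-U_t)^2-(U_t-x_t^*)^2$. Sum this over $t\le mK/2$. By (3), the subtracted terms total $O(m)$ in expectation. Lemma 5, with $c=(u-x)^2$ and $\psi_0$, gives expected excess $\Omega(m\ln K)$ for large $K$. The bound $\Omega(m)$ covers the remaining $K$.

If $k\le m^2$, then $K=k$ and $\sqrt k\le m$, so we are done. Otherwise Lemma 6 and (9) also give $\Omega(\sqrt k)$, and

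$$m\ln k=m\ln K+2m\ln(\sqrt k/m)\le m\ln K+2\sqrt k.\qquad∎$$

### A.8 Proof of Lemma 7

Let $\varphi$ be a profile, $\lambda=-\varphi''$, and $\psi$ a potential. The AM–GM inequality gives

$$\frac{w\varphi^2}4+\frac{(\psi'')^2}{4w}\ge-\frac{\varphi\psi''}2,\qquad\frac w{12\lambda^2}+\frac{\lambda\psi}2\ge\frac{(9w\psi^2)^{1/3}}4.\tag{10}$$

By symmetry of the Green function of $[0,1]$, we have $-\int\varphi\psi''=\int\lambda\psi$. So $\mathcal P(\varphi)\ge\mathcal D(\psi)$.

Now maximize $\mathcal D$ over all $\psi\in H^2[0,1]$ vanishing at both ends. Since $\|\psi\|_\infty\le\|\psi''\|_2$, a maximizing sequence is bounded in $H^2$. A subsequence converges weakly in $H^2$ and uniformly, and its limit is a maximizer. Replacing $\psi''$ by $-|\psi''|$ does not decrease $|\psi|$ anywhere, so we may take $\psi$ concave. It is nonzero because $\mathcal D(\psi_0)>0$. Hence $\psi(x)\ge x(1-x)/C$.

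The function $\lambda=(w/(3\psi))^{1/3}$ is therefore integrable, and it tends to infinity at both ends. Let $\varphi$ be the profile with $\varphi''=-\lambda$. Any $\chi\in C^2[0,1]$ vanishing at both ends is bounded in absolute value by a multiple of $\psi$. So we may differentiate $\mathcal D$ in the direction $\chi$, which gives

$$\int\psi''\chi''/w=\int\lambda\chi=-\int\varphi\chi''.$$

Since $\chi''$ is an arbitrary continuous function, $\psi''=-w\varphi$. Thus $\psi$ is a potential, and both inequalities in (10) are equalities. ∎

### A.9 Proof of Theorem 3

Here $K=k$. By (3), the last sum in (4) has expectation $O(m)$. Lemmas 5 and 7 bound the expected loss of the first $\lfloor n/2\rfloor$ tasks below by $(\kappa-o(1))m\ln k$.

Reading an allocation backward gives another allocation, with $x_t$ replaced by $1-x_t$. Replace $U_t$ by $1-U_t$ and the loss by $c(1-u,1-x)$. This reflects $w$ and leaves $\kappa$ unchanged. So the last $\lfloor n/2\rfloor$ tasks obey the same bound. This proves the offline lower bound. Lemma 8, proved in Appendix B, gives the matching online upper bound. ∎

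### A.10 Proof of Corollary 1

With reordering, SPT is optimal and its expected sum of completion times is $\Theta(km^2)$. By Theorem 1, Algorithm 1 exceeds this by $O(m^2\ln k)$.

For the lower bound, reverse the queue, so that the sum of completion times is $\sum_tp_tT_t$. Write $T_t=\bar Q(U_t)$ with $\bar Q(u)=Q(1-u)$. The SPT value is then $\sum_t\ell_tT_t$. Let

$$\alpha(x)=\int_x^1\bar Q,\qquad c(u,x)=\int_u^x\big(\bar Q(u)-\bar Q(y)\big)\,dy.$$

Then $c$ is a loss, and $x\bar Q(u)-c(u,x)+\alpha(x)$ depends only on $u$.

Truncating $x_t$ at $1$ can only lower the cost. Each position is used at most $k$ times, $\alpha\ge0$, and $\alpha(1)=0$. Hence $\sum\alpha(x_t)\le\sum\alpha(x_t^*)$, and

$$\frac1m\sum_t(p_t-\ell_t)T_t\ge\sum_tc(U_t,x_t)-\sum_tc(U_t,x_t^*).$$

Since $\psi_0'(1)=0$, Lemma 5 and (3) show that the right side has expectation $\Omega(m\ln k)$. ∎

### A.11 Proof of Theorem 4

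*Upper bound.* Let $r=\lceil k^{1/3}\rceil$. Group the positions by the pair $\big(\lceil rp/m\rceil,\lfloor r(f(1)-f(p))\rfloor\big)$. This gives $R\le2r$ intervals, called zones and numbered from left to right. Zone $z$ has length $m_z\le2m/r$, and $f$ varies on it by at most $1/r$.

The algorithm runs in rounds $i=1,\dots,k+R-1$. In round $i$, zone $z$ of agent $i-z+1$ is open, if that agent exists. The round ends when all open zones are full. With $V_t$ as in Algorithm 1, task $t$ prefers the zone containing $\lceil mV_t\rceil$. It goes there if that zone is open and has room. Otherwise it is *misplaced* into any open zone with room.

At most $2R$ rounds have a closed zone, and they contain $O(mr)$ tasks. In any other round, $M_z\sim\mathrm{Bin}(m,m_z/m)$ tasks prefer zone $z$. The number of tasks that $z$ refuses, minus the number of misplaced tasks it accepts, is $M_z-m_z$.

Sum this identity over $z$ and the zones that fill before $z$. Every misplaced task accepted by these zones was refused by a zone that filled before $z$. So $z$ refuses at most $\sum_{z'}(M_{z'}-m_{z'})^+$ tasks, which has expectation at most $\sqrt{Rm}$. These rounds therefore misplace at most $kR^{3/2}\sqrt m=O(m)$ tasks in expectation.

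Fix $j$. Consider a task that is not misplaced and whose $V_t$ is not between $Y_t$ and $j/n$. It contributes to $X_j$ only if its zone contains $q$, and then by at most $1/r$. Every other task contributes at most $1$. By Lemma 2,

$$\mathbb EX_j\le O(mr)+2\sqrt n+2n/r^2=O(mk^{1/3}).$$

Lemma 1 completes the upper bound.

*Lower bound.* Let $h=\lfloor m/2\rfloor$, and take

$$T_t=\tfrac12\big(\tfrac{\ell_t}m+\mathbf 1[\ell_t>h]\big),\qquad f(p)=\tfrac12\big(\tfrac{m+1-p}m+\mathbf 1[p\le h]\big).$$

The excess expands into four terms, each nonnegative by Lemma 1. Keeping two of them and using (9), we get

$$4(\mathrm{COST}-\mathrm{SPT})\ge Z+\tfrac12\sum_t(x_t-x_t^*)^2,\qquad Z=|\{t:p_t\le h<\ell_t\}|.$$

The sum has expectation $\Omega(m)$, as in A.7. So we may assume that $k$ is large and that $\mathbb EZ\le mk^{1/3}$.

If $y_1,\dots,y_k$ are the loads after $t$ tasks, then

$$\sum_i\big(\min(y_i,h)-y_ih/m\big)=|\{s\le t:p_s\le h\}|-th/m.$$

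The right side has expectation at most $\mathbb EZ$. Each term on the left is nonnegative, and is at least $m/12$ if $m/4\le y_i\le3m/4$. So the number $M$ of such agents has $\mathbb EM\le12k^{1/3}$.

Let $S$ be the union of the intervals swept by the scaled loads during the next $W=\lfloor m/8\rfloor$ tasks. The set $(\frac38,\frac34)\setminus S$ has measure at least $1/4$ and at most $M+1$ components. Hence

$$\int_0^1\mathrm{dist}(u,S)\,du\ge\frac1{64(M+1)}.$$

The integrand is 1-Lipschitz. Its average over the $U_s$ of the window differs from its integral by at most the $L^1$ distance between the empirical and uniform distribution functions. That distance has mean at most $W^{-1/2}$.

All $x_s$ of the window lie in $S$. By Jensen's inequality and (3), the window average of $\mathbb E|x_s-x_s^*|$ is therefore $\Omega(k^{-1/3})$. Applying Cauchy–Schwarz and summing over disjoint windows gives $\mathbb E\sum_t(x_t-x_t^*)^2=\Omega(nk^{-2/3})$. ∎

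## Appendix B: A Weighted Version of Algorithm 1

Let $\gamma$ be the standard normal density and $\Gamma(z)=\int_z^\infty\gamma$. Choose a smooth positive density $\nu$ such that $\nu/\gamma$ is constant outside a compact set. Let $\bar z$ be its mean and $\zeta(z)=\int_z^\infty\nu$. Define $\Psi$ and $\varphi_\nu$ by

$$\Psi(\Gamma(z))=\zeta(z),\qquad\varphi_\nu(\zeta(z))=\int_z^\infty(y-\bar z)\nu(y)\,dy.$$

Then $\Psi$ is a smooth bijection of $[0,1]$, and $\Psi'$ is positive and bounded away from zero. Also $\varphi_\nu$ is a profile with $\varphi_\nu''(\zeta(z))=-1/\nu(z)$, so

$$\mathcal P(\varphi_\nu)=\int w(\zeta)\Big(\frac{\varphi_\nu(\zeta)^2}4+\frac{\nu^2}{12}\Big)\nu\,dz.\tag{11}$$

Let $A_j=\Pr[\mathrm{Bin}(k,\tau)>j]$ and $\pi_j=A_{j-1}-A_j$. For $0\le j\le k$, set

$$b_j(\tau)=\frac{k-j}{1-\tau}\cdot\frac{\Psi'(A_j)\,\pi_j}{\Psi(A_{j-1})-\Psi(A_j)}.$$

> **Algorithm 2.** Keep a private clock $\tau$, initially $0$. Before each task, advance it to the next point of a Poisson process of intensity $\sum_pb_{N_p}(\tau)$. Then perform Steps 1–3 of Algorithm 1 with $b_{N_p}(\tau)$ in place of $k-N_p$.

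The second factor in $b_j$ lies between two positive constants. So almost surely all $n$ tasks are placed before $\tau=1$. For $\nu=\gamma$ we recover Algorithm 1.

### B.1 Proof of Lemma 8

*The law of the state.* As in Lemma 3, the state is the sorted vector of $m$ independent birth processes with rates $b_j(\tau)$. Since $dA_j/d\tau=\pi_j(k-j)/(1-\tau)$,

$$\frac d{d\tau}\Psi(A_j)=b_j\big(\Psi(A_{j-1})-\Psi(A_j)\big).$$

This is the forward equation for the tail probabilities. So at clock time $\tau$, the unsorted counts $B_1,\dots,B_m$ are i.i.d. with $\Pr[B_p>j]=\Psi(A_j)$. Their point probabilities are at most $C\pi_j$.

Write $\langle\cdot\rangle$ for the average over $p\in[m]$, and put

$$\eta_p=b_{B_p}/k-1,\qquad I_p^>=\mathbf 1[B_p>B_1],\qquad I_p^==\mathbf 1[B_p=B_1].$$

With $\xi$ an independent uniform variable, let

$$x=\langle I^>\rangle+\frac1{2m},\qquad V=\frac{\langle(1+\eta)(I^>+\xi I^=)\rangle}{\langle1+\eta\rangle},$$

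where $0/0=0$. Thus $V$ is uniform on the interval of quantiles that select the counts tied with $B_1$, and $x$ is the resulting scaled position. By exchangeability,

$$\mathbb E\sum_tc(V_t,x_t)=n\int_0^1E(\tau)\,d\tau,\qquad E(\tau)=\mathbb E[(1+\eta_1)\,c(V,x)].$$

Rearranging the definition of $V$ gives

$$V-x=\xi\langle I^=\rangle+\langle\eta\,(I^>+\xi I^=-V)\rangle-\frac1{2m}.\tag{12}$$

*Uniform bounds.* We always have $E(\tau)\le C$, since $\mathbb E(1+\eta_1)\le C$. Let $\sigma^2=k\tau(1-\tau)$, so that $\sigma\le m$, and suppose $\sigma\ge1$. With $z_j=(j-k\tau)/\sigma$, Taylor's theorem gives

$$\frac{b_j}k=\Big(1-\frac{\tau z_j}\sigma\Big)\Big(1-\frac{\Psi''(A_j)}{2\Psi'(A_j)}\pi_j+O(\pi_j^2)\Big).\tag{13}$$

Since $\pi_j\le1/\sigma$, we have $|\sigma\eta_p|\le C(1+|z_{B_p}|)$. Every fixed moment of this quantity is bounded. The same is true of $\sigma\langle I^=\rangle$, because $m\langle I^=\rangle-1$ is binomial given $B_1$, with success probability at most $C/\sigma$. By (12), the variables $\sigma^2(1+\eta_1)c(V,x)$ are bounded in $L^2$. In particular $E(\tau)\le C/\sigma^2$.

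*The limit.* Take any sequence of parameters with $\sigma\to\infty$, $\sigma/m\to0$ and $\tau\to\tau_0$. By the de Moivre–Laplace theorem, $z_{B_1}$ converges in law to $\nu$. If $z_j\to z$, its local form and (13) give

$$\sigma\Pr[B_1=j]\to\nu(z),\qquad\sigma\Big(\frac{b_j}k-1\Big)\to g(z):=\big(\tfrac12-\tau_0\big)z+\frac{\nu'(z)}{2\nu(z)}.$$

Here we used $\nu=\Psi'(\Gamma)\gamma$.

Condition on $B_1=j$ with $z_j\to z$. Each average below has variance $O(\sigma/m)$, and its mean converges by the moment bounds. So, in probability,

$$\langle I^>\rangle\to\zeta(z),\qquad\langle\sigma I^=\rangle\to\nu(z),\qquad\langle\sigma\eta I^=\rangle\to0,$$

$$\langle\sigma\eta\rangle\to\int g\nu,\qquad\langle\sigma\eta I^>\rangle\to\int_z^\infty g\nu.$$

Substituting into (12) shows first that $V\to\zeta(z)$, and then that

$$\sigma(V-x)\to\big(\xi-\tfrac12\big)\nu(z)+\big(\tfrac12-\tau_0\big)\varphi_\nu(\zeta(z)).$$

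The $L^2$ bound lets us pass to expectations. By (11) and $|\frac12-\tau_0|\le\frac12$, we get $\limsup\sigma^2E(\tau)\le\mathcal P(\varphi_\nu)$.

*Integration.* By compactness, for each $\varepsilon'>0$ there is $L\ge1$ such that $E(\tau)\le(\mathcal P(\varphi_\nu)+\varepsilon')/\sigma^2$ whenever $L\le\sigma\le m/L$. By the uniform bounds and $k\le m^2$, all other $\tau$ contribute $O(L^2m)$ to $n\int E$. Also $n\int_{\sigma\ge1}\sigma^{-2}d\tau\le2m\ln k$. Therefore

$$\mathbb E\sum_tc(V_t,x_t)\le(2\mathcal P(\varphi_\nu)+o(1))\,m\ln k.\tag{14}$$

Since $|\partial_uc(u,x)|\le C|u-x|$,

$$|c(U_t,x_t)-c(V_t,x_t)|\le C|U_t-V_t|\big(|V_t-x_t|+|U_t-V_t|\big).$$

By Lemma 2, (14) and Cauchy–Schwarz, these differences total $O(\sqrt{m\ln k\,\ln n}+\ln n)=o(m\ln k)$ in expectation. So (14) also holds with $U_t$ in place of $V_t$.

For $\nu=\gamma$ we have $\varphi_\nu(\zeta(z))=\gamma(z)$. With $w=\frac12$, this gives the constant $\frac13\int\gamma^3=1/(6\sqrt3\,\pi)$ quoted in Section 4.

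*Choosing $\nu$.* Let $\varphi$ be the minimizer from Lemma 7, and let $\nu_*$ be the density of $\varphi'(U)$ for uniform $U$. Then $\nu_*(\varphi'(x))=-1/\varphi''(x)$, so $\nu_*$ is continuous and compactly supported. The right side of (11) at $\nu_*$ equals $\mathcal P(\varphi)=\kappa$.

Convolve $\nu_*$ with a smooth probability kernel supported on $[-\theta,\theta]$, and mix the result with $\gamma$ in proportions $1-\theta$ and $\theta$. The resulting density $\nu$ is allowed in Algorithm 2. By dominated convergence in (11), $\mathcal P(\varphi_\nu)\to\kappa$ as $\theta\to0$. Taking $\theta$ small enough proves the lemma. ∎
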